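\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Tight bounds for oblivious inertial Kaczmarz algorithms on coherent linear systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-step inertial randomized Kaczmarz algorithm of He, Wang and Dong extrapolates along the previous row with the error-minimizing parameter. It halves the mean squared error in $O(R)$ steps, where $R$ is a scaled condition number corrected for coherence. We determine how much can be gained by keeping $m$ inertial directions, updated by arbitrary linear combination with the current row. The parameters remain error-minimizing, and rows and directions are chosen obliviously, that is, independently of the right-hand side and the initial guess. For $J\ge4$ unknowns, $m\le J$, $R\ge4J$ and a free row order, the worst-case halving time is $\Theta(\min\{R,J^2/m\})$, however coherent the rows are. For randomly sampled rows we give explicit tall coherent matrices with $s$ intermediate and $N\ge s$ small singular values on which it is $\Theta(N\min\{\kappa,(s/m)\log\kappa\})$. Here $\kappa\asymp R/N$, $256\le\kappa\le2^s$ and $2\le m\le s/2$. The logarithmic regime is attained by an algorithm costing $O(mJ)$ operations per step.
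\end{abstract}

\noindent{\bf Keywords:} Coherent linear system, randomized Kaczmarz algorithm, multi-step inertia, lower bound, time--space tradeoff.

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{I\times J},
\end{equation}
with rows $A_1,\dots,A_I$ and minimum norm solution $x^\dag$. Write $P_i$ for the orthogonal projection onto $\{x\mid A_ix=b_i\}$. The Kaczmarz algorithm applies one of these projections per step. Strohmer and Vershynin \cite{SV} drew the index $i$ with probability $\|A_i\|^2/\|A\|_F^2$ and obtained the mean-square contraction factor $1-\lambda_{\min}(A^\top A)/\|A\|_F^2$, where $\lambda_{\min}$ is the least nonzero eigenvalue. This factor is poor when the coherence constant
\[
\delta(A)=\min_{i\ne j}\frac{|\langle A_i,A_j\rangle|}{\|A_i\|\|A_j\|}
\]
is close to one.

The two-subspace method of Needell and Ward \cite{NW} was designed for this situation. He, Wang and Dong \cite{HWD} interpreted it as applying inertia at every second step, and proposed the multi-step inertial randomized Kaczmarz algorithm (MIRK)
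\begin{equation}\label{mirk}
x^{k+1}=P_{i_k}(x^k+\gamma_kA_{i_{k-1}}^\top),
\end{equation}
in which $i_k\neq i_{k-1}$ is random and $\gamma_k$ minimizes $\|x^{k+1}-x^\dag\|$. Their estimate is governed by
\[
R(A)=\frac{(1-\delta(A)^2)\|A\|_F^2}{\lambda_{\min}(A^\top A)}.
\]

\begin{theorem}[{\cite[Theorem 4.1]{HWD}}]\label{th:hwd}
If no two rows are parallel and $x^0$ lies in the row space of $A$, then the iterates of MIRK satisfy
\[
\E\|x^{k+1}-x^\dag\|^2\le(1-1/R(A))^k\|x^0-x^\dag\|^2 .
\]
\end{theorem}

\noindent The statement in \cite{HWD} is slightly sharper. It has $\|A\|_F^2-\min_i\|A_i\|^2$ in place of $\|A\|_F^2$, which changes $R(A)$ by a factor of at most two.

In \eqref{mirk} the inertial parameter is optimized, but the inertial direction is simply the previous row. We ask how far Theorem \ref{th:hwd} can be improved by using more directions and better ones. We therefore study
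\[
x^{k+1}=P_{i_k}(x^k+d^k),\qquad D_{k+1}\subseteq D_k+\spn\{A_{i_k}^\top\},\qquad \dim D_k\le m,
\]
where $D_0=\{0\}$ and $d^k\in D_k$ minimizes the new error. We call such an algorithm \emph{oblivious} if the indices $i_k$ and the subspaces $D_k$ are chosen without reference to $b$ and $x^0$. They may depend on all of $A$, on the time and on random choices, at any computational cost.

Several known methods are of this kind. Su, Han, Zeng and Xie \cite{SHZX} showed that MIRK projects onto the intersection of two consecutive hyperplanes, as does the oblique projection method of \cite{LWBX}. Lok and Rebrova \cite{LR} keep a fixed set of rows. Block projections, whose benefit in the presence of large singular values is studied in \cite{DR,DNRY}, keep the rows of the current block. These works bound the error of particular rules from above.

The lower bounds we know of address other questions. Tight bounds for the classical cyclic method are given in \cite{YD}. The bounds in \cite{DEM} hold for general algorithms and count whole matrix--vector products. Those in \cite{SSV} hold for general algorithms with bounded memory and concern the dependence on the accuracy for isotropic Gaussian rows. We know of no earlier lower bound covering all oblivious choices of inertial directions.

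We measure an algorithm by the number of steps it needs to halve the mean squared error for every right-hand side. An estimate of the form $(1-q)^k$, valid for all $k$, makes this halving time $O(1/q)$. A lower bound on it thus limits every improvement of Theorem \ref{th:hwd} of the same form. We prove three results on oblivious algorithms.

\begin{enumerate}
\item[(1)] Let $J\ge4$, $R\ge4J$ and $1\le m\le J$, and allow any row order. Over matrices with $R(A)\le R$, the worst-case optimal halving time is $\Theta(\min\{R,J^2/m\})$, however close to one $\delta(A)$ is required to be (Theorem \ref{th:free}). In the worst case, then, up to $J^2/R$ optimally chosen directions improve on Theorem \ref{th:hwd} by only a constant factor.

\item[(2)] Random sampling costs an additional logarithm. Let $s\le N$, $256\le\kappa\le2^s$ and $m\le s/2$. On explicit matrices with $2^{s+N}$ rows, $1+s+N$ columns, any prescribed coherence and $R(A)\asymp N\kappa$, the halving time is $\Omega(N\min\{\kappa,(s/m)\log\kappa\})$ (Theorem \ref{th:rand}).

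\item[(3)] For $m\ge2$ this bound is attained (Theorem \ref{th:tight}). MIRK attains the first term of the minimum. The second is attained by an algorithm that discards the newest rows, where MIRK retains them.
\end{enumerate}

Logarithmic dependence on a spectral gap was obtained earlier, outside our class, by the step-size schedules of Kelner et al.\ \cite{BSLS}. Greedy selection \cite{SHZX} and residual-driven momentum \cite{LW,DNRY} are not oblivious, and our lower bounds do not apply to them.

Section 2 collects the tools. Sections 3, 4 and 5 prove (1), (2) and (3), respectively, and Section 6 discusses what remains open.

\section{Preliminaries}

Our notation is as follows.
\begin{itemize}
\item $a_i=A_i^\top$, $\mathcal X=\spn\{a_1,\dots,a_I\}$, $r=\dim\mathcal X$ and $e^k=x^k-x^\dag$.
\item $P_V$ is the orthogonal projector onto a subspace $V$, and $Q_V=\Id-P_V$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order.
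\item $C$, $c$, $c_1$ and $c_2$ are positive absolute constants, of which the first two may change from line to line. The symbol $\asymp$ means equality up to such constants.
\end{itemize}

For subspaces $D$ and $U$, the space $D+U$ is the orthogonal sum of $U$ and $Q_UD$. Hence
\begin{equation}\label{split}
(D+U)\cap U^\perp=Q_UD,\qquad Q_{D+U}=Q_{Q_UD}\,Q_U .
\end{equation}

\begin{lemma}[Kashin \cite{Ka}]\label{le:kashin}
There is $c_1\in(0,1]$ such that every $\R^J$ has a subspace of dimension at least $J/2$ on which $\|w\|_1\ge c_1\sqrt J\,\|w\|$.
\end{lemma}

The next fact is standard.

\begin{lemma}\label{le:signs}
There is $c_2\in(0,1/2]$ with the following property. Let $X$ be an $n\times L$ matrix of independent uniform signs with $1\le L\le c_2n$, and let $Q$ be a fixed orthogonal projector on $\R^n$ of rank at least $n/2$. Then, with probability at least $1-2\exp(-c_2n)$,
\[
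\tfrac12\|y\|\le n^{-1/2}\|QXy\|\le\tfrac32\|y\|\qquad\text{for all }y\in\R^L .
\]
\end{lemma}

\begin{proof}
For a unit vector $y$, the coordinates of $Xy$ are independent, centered, of variance one and subgaussian with an absolute constant. The Hanson--Wright inequality \cite[Theorem 1.1]{RV} gives
\[
\Pr\big\{\big|\|QXy\|^2-\operatorname{rank}Q\big|>t\big\}\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\,t/\|Q\|\}\big).
\]
Take $t=n/8$ and a union bound over a $1/4$-net of the unit sphere with at most $9^L$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. So, except with probability $2\cdot9^L\exp(-cn)$, the eigenvalues of $X^\top QX$ lie in $[n/4,5n/4]$. It remains to take $c_2$ small.
\end{proof}

Two assumptions are in force throughout.
\begin{enumerate}
\item[(H1)] The system \eqref{sys} is consistent, $A$ has no zero row, and $r\ge2$.
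\item[(H2)] The initial guess $x^0$ belongs to $\mathcal X$.
\end{enumerate}

\section{Inertial Kaczmarz algorithms with arbitrary row order}

We first write the class of algorithms in a computable form.

\begin{algorithm}[H]
\caption{Inertial Kaczmarz algorithm of order $m\ge1$}\label{al:gen}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$ and $x^0$.
\STATE \textbf{Step 0:} Put $D_0=\{0\}$ and $k=0$.
\STATE \textbf{Step 1:} Choose $i_k$. Put $D_k^+=D_k+\spn\{a_{i_k}\}$ and $u_k=Q_{D_k}a_{i_k}$.
\STATE \textbf{Step 2:} If $u_k=0$, put $x^{k+1}=x^k$. Otherwise put
\[
x^{k+1}=x^k-\frac{A_{i_k}x^k-b_{i_k}}{\|u_k\|^2}\,u_k .
\]
\STATE \textbf{Step 3:} Retain a subspace $D_{k+1}\subseteq D_k^+$ with $\dim D_{k+1}\le m$. Increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

The algorithm has \emph{random rows} if $i_k=i$ with probability $\|A_i\|^2/\|A\|_F^2$, independently of all earlier choices, including $D_k$. Its \emph{halving time} is the least $k$ such that $\E\|e^k\|^2\le\frac12\|e^0\|^2$ for all $e^0\in\mathcal X$. Let $T_m(A)$ be the least halving time of an oblivious algorithm of order $m$, and let $T_m^{\rm rand}(A)$ be the least among those with random rows.

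\begin{remark}
Retaining $\{0\}$ gives the Kaczmarz algorithm, and retaining $\spn\{a_{i_k}\}$ gives the iteration \eqref{mirk}. Alternating these choices gives the two-subspace iteration. Retaining $D_k^+$ for $m$ steps and then $\{0\}$ gives block projections with $m+1$ rows. One may also retain the last $m$ rows, $m$ fixed rows, or $m$ running combinations of all past rows.
\end{remark}

Put $n_k=u_k/\|u_k\|$, with $n_k=0$ if $u_k=0$, and define
\[
\Phi_0=\Id,\qquad \Phi_{k+1}=(\Id-n_kn_k^\top)\Phi_k .
\]

\begin{lemma}\label{le:basic}
Algorithm {\rm\ref{al:gen}} has the following properties.
\begin{enumerate}
\item[{\rm(i)}] $e^k\perp D_k$, $e^{k+1}=Q_{D_k^+}e^k$ and $e^k=\Phi_ke^0$.
\item[{\rm(ii)}] Among the points $P_{i_k}(x^k+d)$ with $d\in D_k$, the closest to $x^\dag$ is $x^{k+1}$.
\item[{\rm(iii)}] $T_m(A)\le T_m^{\rm rand}(A)\le R(A)+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
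(i) If $e^k\perp D_k$, then $A_{i_k}x^k-b_{i_k}=\langle a_{i_k},e^k\rangle=\langle u_k,e^k\rangle$. Thus $e^{k+1}=(\Id-n_kn_k^\top)e^k=Q_{D_k^+}e^k$, which is orthogonal to $D_{k+1}$. The claim follows by induction.

(ii) With $U=\spn\{a_{i_k}\}$, the errors of these points form the affine space $Q_Ue^k+Q_UD_k$. By \eqref{split}, its point of least norm is $Q_{D_k^+}e^k$.

(iii) This is the argument of \cite{HWD}. Use random rows and retain $\spn\{a_{i_k}\}$. For $k\ge1$ we have $\|u_k\|^2\le(1-\delta(A)^2)\|a_{i_k}\|^2$, and $\langle a_{i_k},e^k\rangle=0$ if $u_k=0$. The conditional expectation of $\|e^k\|^2-\|e^{k+1}\|^2$ is therefore at least
\[
\frac{\|Ae^k\|^2}{(1-\delta(A)^2)\|A\|_F^2}\ge\frac{\|e^k\|^2}{R(A)} .
\]
Hence $\lceil R(A)\rceil+1$ steps suffice.
\end{proof}

For an oblivious algorithm, $\Phi_k$ does not depend on $e^0$. If $e^0$ is uniform on the unit sphere of a subspace $W\subseteq\mathcal X$, it follows that
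\begin{equation}\label{avg}
\E\|e^k\|^2=\frac{\E\|\Phi_kP_W\|_F^2}{\dim W}.
\end{equation}

To estimate the right side, fix a run of $k$ steps and an integer $L\ge1$. Cut the run into the segments $\mathcal K_j=\{t\mid jL\le t<\min\{(j+1)L,k\}\}$, $0\le j<k/L$, and put
\[
U_j=\spn\{a_{i_t}\mid t\in\mathcal K_j\},\qquad S_j=D_{jL}+U_j .
\]
By Step 3, $D_t^+\subseteq S_j$ for every $t\in\mathcal K_j$. The next lemma separates the progress due to the rows of a segment from the progress due to the directions inherited from the past. Cutting a computation into segments is a classical device for time--space tradeoffs \cite{BC}. The term $4\alpha^2k$ below is a form of Gao's union bound for products of projections \cite{Gao}.

\begin{lemma}\label{le:trace}
Let $V$ be a subspace, possibly depending on the whole run, such that $\|P_VP_{U_j}\|\le\alpha$ and $\|P_VP_{S_j}\|\le\zeta$ for all $j$. Then
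\[
\|\Phi_kP_V\|_F^2\ge\dim V-4\alpha^2k-8\zeta mk/L .
\]
\end{lemma}

\begin{proof}
Put $\Delta_t=\Phi_t-\Phi_{t+1}=n_tn_t^\top\Phi_t$. By Pythagoras' theorem,
\[
\Lambda:=\dim V-\|\Phi_kP_V\|_F^2=\sum_{t<k}\|P_V\Phi_t^\top n_t\|^2 .
\]
Expanding $\|(\Id-\Phi_k)P_V\|_F^2\ge0$ gives
\begin{equation}\label{Lam}
\Lambda\le2\tr\big(P_V(\Id-\Phi_k)\big)=2\sum_{t<k}\tr(P_V\Delta_t).
\end{equation}
Let $Z_j=S_j\cap U_j^\perp$, so that $\dim Z_j\le m$ and $Z_0=\{0\}$. For $t\in\mathcal K_j$ we have $n_t\in S_j$, and hence $\Delta_t=P_{U_j}\Delta_t+P_{Z_j}\Delta_t$.

The first part satisfies
\[
\tr(P_VP_{U_j}\Delta_t)=\langle P_VP_{U_j}n_t,\,P_V\Phi_t^\top n_t\rangle\le\alpha\|P_V\Phi_t^\top n_t\| .
\]
By the Cauchy--Schwarz inequality, these terms sum over all $t<k$ to at most $\alpha\sqrt{k\Lambda}$.

For the second part, $\sum_{t\in\mathcal K_j}\Delta_t$ telescopes to a difference of two contractions. So $P_VP_{Z_j}\sum_{t\in\mathcal K_j}\Delta_t$ has rank at most $m$ and norm at most $2\zeta$, and its trace is at most $2\zeta m$. There are at most $k/L$ segments with $j\ge1$. Thus \eqref{Lam} yields
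\[
\Lambda\le2\alpha\sqrt{k\Lambda}+4\zeta mk/L\le\Lambda/2+2\alpha^2k+4\zeta mk/L,
\]
which proves the lemma.
\end{proof}

We can now determine the worst-case halving time.

\begin{theorem}\label{th:free}
Let $J\ge4$, $R\ge4J$ and $0\le\delta<1$.
\begin{enumerate}
\item[{\rm(i)}] There are an invertible $J\times J$ matrix $A$ with $\delta(A)\ge\delta$ and $R(A)\le R$, and a subspace $W$, with the following property. If $e^0$ is uniform on the unit sphere of $W$, then every oblivious algorithm of any order $m$ satisfies
\begin{equation}\label{lb1}
\E\|e^k\|^2\ge1-Ck\Big(\frac1R+\frac m{J^2}\Big)\qquad\text{for all }k\ge0 .
\end{equation}
\item[{\rm(ii)}] For every matrix of rank $r$, some oblivious algorithm of order $m$ reaches $x^\dag$ within $r\lceil r/m\rceil$ steps.
\end{enumerate}
Consequently, for $1\le m\le J$,
\[
\sup\{T_m(A)\mid A\text{ has $J$ columns},\ \delta(A)\ge\delta,\ R(A)\le R\}\asymp\min\Big\{R,\frac{J^2}m\Big\}.
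\]
\end{theorem}

\begin{proof}
(i) Let $\mathbf 1=(1,\dots,1)^\top$, and let $W$ be the intersection of $\mathbf 1^\perp$ with the subspace of Lemma \ref{le:kashin}. Then $\dim W\ge J/4$. Put $\eta=\sqrt{4J/R}\le1$ and
\[
A=Q_W+\eta P_W+\tau\mathbf 1\mathbf 1^\top,\qquad\tau\ge1 .
\]
This symmetric matrix has the eigenvalue $\eta$ on $W$ and eigenvalues at least one on $W^\perp$.

Its rows are $a_i=\tau\mathbf 1+h_i$, where $h_i$ is the $i$th column of the contraction $Q_W+\eta P_W$. We have $\|h_i\|\le1$, $\langle h_i,\mathbf 1\rangle=1$ and $\|h_i-h_j\|^2\le2$. With $\nu=\tau^2J+2\tau$, it follows that $\nu\le\|a_i\|^2\le\nu+1$ and
\[
1-\delta(A)^2\le\max_{i\neq j}\frac{\|a_i-a_j\|^2}{\|a_i\|^2}\le\frac2\nu .
\]
Therefore $R(A)\le2J(\nu+1)/(\nu\eta^2)\le R$, and $\delta(A)\ge\delta$ once $\tau$ is large enough.

If $c_1^2J<4$, then $J$ is bounded and \eqref{lb1} is trivial for large $C$. Otherwise take $L=\lfloor c_1^2J/4\rfloor\ge c_1^2J/8$. Let $\Omega$ be a set of at most $L$ indices. Every unit vector $w\in W$ satisfies
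\[
c_1\sqrt J\le\|w\|_1\le\sqrt L+\sqrt J\,\|w_{\Omega^c}\|,
\]
so that $\|w_\Omega\|^2\le1-c_1^2/4$. For $y$ supported on $\Omega$, this gives $\|P_Wy\|^2\le(1-c_1^2/4)\|y\|^2$. Hence
\[
\|Ay\|\ge\|Q_Wy\|\ge\frac{c_1}2\|y\|,\qquad \|P_WAy\|\le\eta\|y\| .
\]
Whatever the row order, every vector of $U_j$ has the form $Ay$ with at most $L$ nonzero entries in $y$. Lemma \ref{le:trace} therefore applies to every run with $V=W$, $\alpha=2\eta/c_1$ and $\zeta=1$. Together with \eqref{avg}, it gives \eqref{lb1} with $C=256/c_1^2$.

(ii) Number the rows so that $a_1,\dots,a_r$ is a basis of $\mathcal X$, and let $G_j=\spn\{a_1,\dots,a_j\}$. Suppose that the error is orthogonal to $G_j$, and put $p=\min\{m,r-j\}$. We describe a pass of $j+p\le r$ steps after which the error is orthogonal to $G_{j+p}$.

For $1\le l\le p$, put $d_l=P_{G_j}a_{j+l}$ and $q_l=a_{j+l}-d_l$. First visit the rows $1,\dots,j$, retaining the span of the current partial sums of the expansions of $d_1,\dots,d_p$ in these rows. The residuals of these rows vanish, so the iterate does not move.

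Next visit the rows $j+1,\dots,j+p$, replacing $d_l$ by $q_l$ after row $j+l$. Just before that row, the retained space is $\spn\{q_1,\dots,q_{l-1},d_l,\dots,d_p\}$. Since all $q_i$ are orthogonal to $G_j$, the step direction is
\[
Q_{\spn\{q_1,\dots,q_{l-1}\}}q_l=Q_{G_{j+l-1}}a_{j+l}.
\]
The step thus preserves the first $j+l-1$ equations and solves the next one. After $\lceil r/m\rceil$ passes the error lies in $\mathcal X\cap\mathcal X^\perp=\{0\}$.

The last assertion follows from (i), (ii) and Lemma \ref{le:basic}(iii).
\end{proof}

\begin{remark}
(i) Computing the coefficients in part (ii) amounts to factorizing $A$. The purpose of that part is to show that the lower bound on the number of steps cannot be raised.

(ii) Obliviousness cannot simply be dropped. Write $x^\dag=x^0+\sum_{t<r}y_ta_{i_t}$ and $z^k=x^0+\sum_{t<k}y_ta_{i_t}$. A rule that knows $x^\dag$ may retain $D_k=\spn\{z^k-x^k\}$. Then $e^r$ belongs to $D_r$ and is orthogonal to it, so $e^r=0$ already with $m=1$.
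\end{remark}

\section{A lower bound for random rows}

The passes in Theorem \ref{th:free}(ii) rely on knowing which rows come next. We now show that a logarithm is lost without this knowledge.

Fix integers $s\le N$ and real numbers $0\le\delta<1$ and $256\le\kappa\le2^s$. Put $\eta=\kappa^{-1/2}$ and $\tau^2=(1+\eta^2)(1+\delta)/(1-\delta)$. Let $A$ have the $I=2^{s+N}$ rows
\begin{equation}\label{family}
\Big(\tau,\ \frac f{\sqrt s},\ \frac{\eta g}{\sqrt N}\Big),\qquad f\in\{\pm1\}^s,\quad g\in\{\pm1\}^N .
\end{equation}
As in the experiments of \cite{HWD}, a random row is a fixed vector plus independent noise, but here the noise has two levels. Let $F$ and $W$ be the coordinate subspaces that carry $f$ and $g$.

All rows have squared norm $2(1+\eta^2)/(1-\delta)$, and their least inner product is $\tau^2-1-\eta^2\ge0$. The matrix $A^\top A/I$ is diagonal with entries $\tau^2$, $1/s$ and $\eta^2/N$. Hence
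\begin{equation}\label{params}
\delta(A)=\delta,\qquad R(A)=2(1+\delta)(1+\kappa)N\in[2N\kappa,\,5N\kappa].
\end{equation}

The proof below rests on the fact that, during a segment of $c_2s$ random rows, a retained direction can increase its slope towards $W$ by only a constant factor. It therefore takes on the order of $\log\kappa$ segments to turn a row into a useful direction, and only $m$ directions can be prepared at once.

\begin{theorem}\label{th:rand}
Let $A$ be given by \eqref{family}, let $1\le m\le s/2$, and let $e^0$ be uniform on the unit sphere of $W$. Every oblivious algorithm of order $m$ with random rows satisfies
\[
\E\|e^k\|^2\ge1-\frac{Ck}N\Big(\frac1\kappa+\frac m{s\log\kappa}\Big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
If $c_2s<1$, then $\kappa\le2^s$ is bounded. The claim then follows from \eqref{avg}, since each step lowers $\|\Phi_tP_W\|_F^2$ by at most one. Assume $c_2s\ge1$, and put
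\[
L=\lfloor c_2s\rfloor,\qquad h=\lfloor\tfrac18\log_2\kappa\rfloor\ge1 .
\]
Since $4^h\le\kappa^{1/4}$, we have
\begin{equation}\label{hh}
4^h\eta\le4^{-h}\le1/h .
\end{equation}

Call the segment $\mathcal K_j$ \emph{good} if every combination $w=\sum_{t\in\mathcal K_j}y_ta_{i_t}$ satisfies
\begin{equation}\label{good}
\|P_Fw\|\le\tfrac32\|y\|,\quad \|P_Ww\|\le\tfrac32\eta\|y\|,\quad \operatorname{dist}(P_Fw,P_FD_{jL})\ge\tfrac12\|y\| .
\end{equation}
The rows of the segment are independent of $D_{jL}$, and $\dim P_FD_{jL}\le s/2$. Three applications of Lemma \ref{le:signs} show that the segment is bad with probability at most $6\exp(-c_2s)$.

Let $V$ consist of the vectors of $W$ that are orthogonal to
\begin{itemize}
\item $D_{jL}$ for every segment whose index $j$ is a multiple of $h$, and
\item $S_j$ for every bad segment.
\end{itemize}
We have $D_0=\{0\}$ and $\dim S_j\le m+L\le s$, and there are at most $k$ segments. Therefore
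\begin{equation}\label{dimV}
\E\dim V\ge N-\frac{mk}{hL}-6ks\exp(-c_2s).
\end{equation}

Fix a unit vector $v\in V$, and write $\rho\in\{0,\dots,h-1\}$ for the remainder of $j$ modulo $h$. We prove by induction on $j$ that
\begin{equation}\label{slope}
|\langle v,u\rangle|\le(4^{\rho+1}-1)\,\eta\,\|P_Fu\|\qquad\text{for all }u\in S_j .
\end{equation}
For a bad segment the left side vanishes. For a good one, note first that
\[
|\langle v,d\rangle|\le(4^\rho-1)\,\eta\,\|P_Fd\|\qquad\text{for all }d\in D_{jL}.
\]
This holds by the definition of $V$ if $\rho=0$, and by induction otherwise, because $D_{jL}\subseteq S_{j-1}$. Write $u=d+w$ with $d\in D_{jL}$ and $w$ as in \eqref{good}. The third inequality in \eqref{good} gives $\|y\|\le2\|P_Fu\|$. The first two then give
\[
\|P_Fd\|\le\|P_Fu\|+\|P_Fw\|\le4\|P_Fu\|,\qquad|\langle v,w\rangle|\le3\eta\|P_Fu\| .
\]
As $4(4^\rho-1)+3=4^{\rho+1}-1$, this proves \eqref{slope}.

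By \eqref{hh} and \eqref{slope}, $\|P_VP_{S_j}\|\le1/h$ for all $j$. Moreover $\|P_VP_{U_j}\|\le3\eta$, by \eqref{good} for good segments and by the definition of $V$ for bad ones. Lemma \ref{le:trace} and \eqref{dimV} now yield
\[
\E\|\Phi_kP_W\|_F^2\ge\E\|\Phi_kP_V\|_F^2\ge N-\frac{36k}\kappa-\frac{9mk}{hL}-6ks\exp(-c_2s).
\]
Finally, $hL\ge cs\log\kappa$, and $s\exp(-c_2s)\le C/s^2\le C/(s\log\kappa)$ because $\kappa\le2^s$. The theorem follows from \eqref{avg}.
\end{proof}

\begin{remark}
The theorem also holds for the sampling used by MIRK, which forbids $i_k=i_{k-1}$. Given the past, such a segment can be coupled with an independent one except with probability $L/I\le s4^{-s}$. Adding this to the probability of a bad segment changes only $C$.
\end{remark}

\section{Filtered inertial randomized Kaczmarz algorithm}

To attain Theorem \ref{th:rand}, the retained directions must approach $W$ geometrically. Steinerberger \cite{St} showed that randomized Kaczmarz iterations on the homogeneous system single out the small singular vectors. We apply this filtering to the inertial directions, with the same rows that update the iterate. The rows are taken in pairs, as in \cite{NW}, so that coherence does not slow the filter. The filtered directions play a role similar to the augmenting space of the kernel-augmented method in \cite{KL}.

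\begin{algorithm}[H]
\caption{Filtered inertial randomized Kaczmarz algorithm}\label{al:fil}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$, $x^0$, $m\ge2$ and $\ell\ge1$. An \emph{update} means Steps 1 and 2 of Algorithm \ref{al:gen} with a random row.
\STATE \textbf{Step 0:} Reset the retained space to $\{0\}$.
\STATE \textbf{Step 1:} Make $m-1$ updates, retaining $D_k^+$ after each.
\STATE \textbf{Step 2:} Make one update and retain $D_k^+\cap\{a_{i_k}\}^\perp$.
\STATE \textbf{Step 3:} Make $\ell$ pairs of updates. Retain $D_k^+$ after the first update of a pair, and $D_k^+\cap\{a_{i_{k-1}},a_{i_k}\}^\perp$ after the second.
\STATE \textbf{Step 4:} Begin a new cycle at Step 0.
\end{algorithmic}
\end{algorithm}

\begin{remark}
By \eqref{split}, Algorithm \ref{al:fil} is an oblivious algorithm of order $m$. A cycle has $m+2\ell$ steps. Each costs $O(mJ)$ operations if an orthonormal basis of $D_k$ is stored, since a direction can be removed by one Householder transformation of the basis. No knowledge of the singular vectors is used.
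\end{remark}

In this section all operators act on $\mathcal X$. Let $a$ be a random row scaled to unit length, and let $\Pi$ be the projector onto the span of two independent random rows. Put
\[
\Sigma=\E aa^\top=\frac{A^\top A}{\|A\|_F^2},\qquad M=\E\Pi,\qquad\beta=1-\delta(A)^2 .
\]
Then $\Sigma\succeq\lambda\,\Id$ with $\lambda=\beta/R(A)$. We use two conditions.
\begin{enumerate}
\item[(C1)] $\E\langle a,v\rangle^4\le K(v^\top\Sigma v)^2$ for all $v$.
\item[(C2)] For some $\theta,\mu\in(0,1)$ there is an $M$-invariant subspace $W$ with $\tr(MP_W)\le\theta$ and $M\succeq\mu\,\Id$ on $W^\perp$. Moreover, $\ell\ge\mu^{-1}\log(1/\theta)$.
\end{enumerate}

Consider one cycle, with initial error $e$ and final error $e'$. Let $G$ be the span of the rows of Step 1. Let $Q_0$ project onto the orthogonal complement of the row of Step 2, and $Q_t$ onto that of the $t$th pair of Step 3. Put $\Psi=Q_\ell\cdots Q_1Q_0$.

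\begin{lemma}\label{le:filter}
\begin{enumerate}
\item[{\rm(i)}] $e'=Q_{\Psi G}\Psi e$. In particular, $\|e'\|=\min_{d\in G}\|\Psi(e+d)\|$.
\item[{\rm(ii)}] If {\rm(C2)} holds and $a$ is independent of $\Psi$, then $\E\|\Psi a\|^2\le4\beta\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After Step 1, the retained space is $G$ and the error is $Q_Ge$. Suppose that at some stage they are $D$ and $Q_Dy$, and let $U$ be the span of the next row in Step 2 or the next pair in Step 3. By Lemma \ref{le:basic}(i) and \eqref{split}, they become $Q_UD$ and $Q_{D+U}y=Q_{Q_UD}Q_Uy$. Induction gives the claim.

(ii) Put $z_t=Q_t\cdots Q_0a$ and $X_t=\E z_tz_t^\top$. The vector $z_0$ lies in the span of two independent rows and has $\|z_0\|^2\le\beta$. Hence $X_0\preceq\beta M$. The map $\mathcal T(X)=\E(\Id-\Pi)X(\Id-\Pi)$ preserves the semidefinite order, and $M=\Id-\mathcal T(\Id)$. Since $X_t=\mathcal T^t(X_0)$, we get
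\begin{equation}\label{occ}
\sum_{t<\ell}X_t\preceq\beta\big(\Id-\mathcal T^\ell(\Id)\big)\preceq\beta\,\Id .
\end{equation}

Let $B=\E[Q_W\Pi P_W\Pi Q_W]$. Then $B\succeq0$ and $\tr B\le\tr(MP_W)\le\theta$. For a fixed $z$ with $w=P_Wz$, the invariance of $W$ gives
\begin{align*}
\E\|P_W(\Id-\Pi)z\|^2&=\|w\|^2-2w^\top Mw+\E\|P_W\Pi w+P_W\Pi Q_Wz\|^2\\
&\le\|w\|^2+2z^\top Bz,
\end{align*}
where we used $\E\|P_W\Pi w\|^2\le w^\top Mw$. Summing this inequality and using \eqref{occ}, we obtain for all $t\le\ell$
\[
\E\|P_Wz_t\|^2\le\tr(P_WX_0)+2\beta\tr B\le3\beta\theta .
\]
Therefore $\phi_t=\E\|z_t\|^2$ satisfies
\[
\phi_{t+1}=\phi_t-\E z_t^\top Mz_t\le\phi_t-\mu(\phi_t-3\beta\theta).
\]
It follows that $\phi_\ell\le(1-\mu)^\ell\beta+3\beta\theta\le4\beta\theta$.
\end{proof}

Part (i) says that the cycle uses the extrapolation in $G$ that is best in hindsight, after all its projections. The parameter in \eqref{mirk} is best after one projection.

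\begin{theorem}\label{th:upper}
Under {\rm(C1)} and {\rm(C2)}, each cycle of Algorithm {\rm\ref{al:fil}} satisfies
\[
\E\big[\|e'\|^2\mid e\big]\le\Big(1+\frac{m-1}{4K\theta R(A)}\Big)^{-1}\|e\|^2 .
\]
\end{theorem}

\begin{proof}
Put $p=m-1$ and condition on $e$ and $\Psi$. The space $\Psi G$ is spanned by independent copies $\xi_1,\dots,\xi_p$ of $\xi=\Psi a$. Put
\[
H=\E\xi\xi^\top=\Psi\Sigma\Psi^\top,\qquad\sigma=K\tr H,\qquad y=\Psi e .
\]
Expanding $\|\xi\|^2$ in an orthonormal basis and applying the Cauchy--Schwarz inequality and (C1), we find $\E\|\xi\|^2\langle\xi,v\rangle^2\le\sigma\,v^\top Hv$. By Lemma \ref{le:filter}(i), for every $v$,
\begin{align*}
\E\big[\|e'\|^2\mid e,\Psi\big]&\le\E\Big\|y-\sum_{j=1}^p\langle\xi_j,v\rangle\xi_j\Big\|^2\\
&\le\|y\|^2-2p\,y^\top Hv+p\,v^\top H(pH+\sigma\Id)v .
\end{align*}

Suppose that $\sigma>0$. For $v=(pH+\sigma\Id)^{-1}y$, the right side equals $\sigma\,y^\top(pH+\sigma\Id)^{-1}y$. Since $H\succeq\lambda\Psi\Psi^\top$ and $\Id\succeq\Psi\Psi^\top$, we have $pH+\sigma\Id\succeq(p\lambda+\sigma)\Psi\Psi^\top$. Equivalently,
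\[
\|(pH+\sigma\Id)^{-1/2}\Psi\|^2\le(p\lambda+\sigma)^{-1}.
\]
Thus
\[
\E\big[\|e'\|^2\mid e,\Psi\big]\le\frac\sigma{\sigma+p\lambda}\|e\|^2 .
\]
This also holds when $\sigma=0$, since then $\Psi=0$ and $e'=0$.

The factor on the right is increasing and concave in $\sigma$, and $\E\sigma\le4K\beta\theta$ by Lemma \ref{le:filter}(ii). Jensen's inequality and $\lambda=\beta/R(A)$ complete the proof.
\end{proof}

We finally apply this estimate to the matrices of Section 4.

\begin{theorem}\label{th:tight}
Let $s\le N$, $256\le\kappa\le2^s$ and $0\le\delta<1$, and let $A$ be given by \eqref{family}. For $2\le m\le s/2$,
\[
T_m^{\rm rand}(A)\asymp N\min\Big\{\kappa,\ \frac sm\log\kappa\Big\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th:rand}. The upper bound $CN\kappa$ follows from Lemma \ref{le:basic}(iii) and \eqref{params}. For the other upper bound we verify (C1) and (C2).

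The variable $\langle a,v\rangle$ is a constant plus a weighted sum $\chi$ of independent signs. As $\E\chi=\E\chi^3=0$ and $\E\chi^4\le3(\E\chi^2)^2$, condition (C1) holds with $K=3$.

The set of rows is invariant under sign changes and permutations of the coordinates within $F$ and within $W$. Hence $M$ is diagonal, and it is scalar on each of $F$ and $W$.

The sum and the difference of two rows are orthogonal, because the rows have equal norms. So $\Pi=\Pi_++\Pi_-$, where $\Pi_+$ and $\Pi_-$ project onto the spans of the sum and of the difference. The first coordinate of the sum is $2\tau$, which gives $\tr(P_W\Pi_+)\le\eta^2/\tau^2\le\eta^2$.

Let $X$ and $Y$ count the signs in which the two rows differ within $F$ and within $W$. They are independent binomial variables with parameters $(s,\frac12)$ and $(N,\frac12)$. Put
\[
\omega=1\ \text{ if }X=0,\qquad\omega=\frac{\eta^2Y/N}{X/s+\eta^2Y/N}\ \text{ if }X\ge1 .
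\]
Then $\tr(P_W\Pi_-)\le\omega$ and $\tr(P_F\Pi_-)=1-\omega$. Using $1/X\le2/(X+1)$ for $X\ge1$ and $\E(X+1)^{-1}\le2/(s+1)$, we get
\[
\E\omega\le2^{-s}+2\eta^2\le3\eta^2 .
\]
Consequently
\begin{equation}\label{trM}
\tr(MP_W)\le4/\kappa,
\end{equation}
and the eigenvalue of $M$ on $F$ is at least $(1-3\eta^2)/s\ge1/(2s)$. Since $M\succeq\Sigma$, the remaining eigenvalue is at least $(1+\delta)/2$. Thus (C2) holds with
\[
\theta=4/\kappa,\qquad\mu=1/(2s),\qquad\ell=\lceil2s\log\kappa\rceil .
\]

By \eqref{params}, $4K\theta R(A)\le240N$. Theorem \ref{th:upper} and Bernoulli's inequality show that $\lceil240N/(m-1)\rceil\le CN/m$ cycles halve the mean squared error. Each cycle has $m+2\ell\le Cs\log\kappa$ steps.
\end{proof}

\begin{remark}
The two iterations of \cite{HWD}, run with random rows, do need order $N\kappa$ steps on these matrices for every admissible $\kappa$. Indeed, \eqref{Lam} with $V=W$ and the Cauchy--Schwarz inequality give $\Lambda\le4\sum_{t<k}\|P_Wn_t\|^2$. For both iterations $n_t$ lies in the span of at most two independent rows, so \eqref{trM} and \eqref{avg} yield
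\[
\E\|e^k\|^2\ge1-\frac{16k}{N\kappa}.
\]
With $m=2$, Algorithm \ref{al:fil} needs only $O(Ns\log\kappa)$ steps, at the same order of cost per step.
\end{remark}

\section{Some concluding remarks}

Among oblivious algorithms with error-minimizing inertia, and for $R\ge4J$, the estimate of He, Wang and Dong gives the optimal worst-case halving time up to a constant exactly when $mR=O(J^2)$. With random rows, on the family \eqref{family} and for $2\le m\le s/2$, it is optimal exactly when $m\kappa=O(s\log\kappa)$. Beyond that point, filtered directions replace the linear dependence on $\kappa$ by a logarithmic one, and the logarithm cannot be removed.

Our lower bounds concern the halving time, and hence estimates valid from the first step. They do not determine the best asymptotic rate as $k\to\infty$. Theorem \ref{th:rand} includes $m=1$, but we have matched its logarithmic term only for $m\ge2$. All results assume exact arithmetic, and Algorithm \ref{al:fil} has not been tested numerically. A natural next problem is to find the optimal tradeoff for spectra without a gap.

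\end{document}
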